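\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{An elementary derivation of the estimating functions for continuous-time structural failure time models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structural failure time model describes how a time-varying treatment stretches or shrinks survival time. Yang, Pieper and Cools found the orthogonal complement of the nuisance tangent space for such a model in continuous time, and derived doubly robust estimators from it. Their proof factorizes the likelihood, computes a tangent space for each factor, and appeals to counting process theory. We give a short proof that needs none of these steps. One inclusion follows from double robustness. The other follows from two submodels, each obtained by multiplying the true distribution by one plus a small bounded function. The only tools are conditional expectation, the product rule and projection in a Hilbert space. The covariate process may be any cadlag process, and the hazard of treatment discontinuation need not be bounded, positive or smooth.
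\end{abstract}

\section{Introduction}

Patients often stop a treatment because of changes in their health, and those changes may themselves be effects of the treatment. Structural failure time models \citep{RT91,R92} separate the effect of treatment on survival from this feedback. \citet{Lok08,Lok17} gave such models a foundation in continuous time, where the absence of unmeasured confounding becomes a martingale property of the treatment process.

\citet{YPC} developed the semiparametric theory. Their main result, Theorem 1 there and here, identifies the orthogonal complement $\Lambda^\perp$ of the nuisance tangent space. This space contains the influence function of every regular asymptotically linear estimator, and their doubly robust estimating functions are chosen from it. Analogous results have since been given for structural nested mean models \citep{Y18} and for intermittent treatment \citep{WLY}. For graphical models on finitely many variables, see \citet{PS26} and \citet{NGL26}.

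The proof of \citet{YPC} changes variables and writes the likelihood as a product over the observed discontinuation times. Following \citet{Tsiatis}, it assigns tangent spaces to the baseline failure time, the covariates and the treatment. It then uses the facts that these three spaces are orthogonal, and that they fill the whole Hilbert space once the third is enlarged. A projection computed by predictable covariation finishes the argument. Most of the difficulty lies in the three-part decomposition, because a covariate process that moves in continuous time has in general no such finite factorization. We know of no earlier proof of the theorem that avoids this decomposition.

We work directly with the one restriction that the model places on the data, the hazard identity (\ref{eq:haz}) below. The distribution of the covariates is never parametrized. An element of $\Lambda^\perp$ must be an integral against the treatment martingale, since otherwise it is correlated with a bounded perturbation that leaves the hazard unchanged. Its integrand must be centred, since otherwise it is correlated with a bounded perturbation of the hazard. Conversely, a centred integral is doubly robust, and this makes it orthogonal to every nuisance score. A single truncation, at a level of the cumulative hazard, provides all the boundedness that these arguments need.

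The ingredients have precedents. Linear perturbations are standard \citep[Chapter 25]{vdV}; \citet{CKB26} give a recent careful treatment. Perturbing by a bounded variable orthogonal to all stochastic integrals is a device from martingale representation theory \citep{JY77}, and the underlying projection is that of \citet{KW67}. Our change of hazard is a one-jump case of the change of measure in \citet{J75}. The isometry in Lemma \ref{lem} is classical; see \citet{RW88}, \citet{EJ90} and \citet{ABGK}. The link between double robustness and orthogonality appears in \citet{RR01} and \citet{Ying24}. Our contribution is to combine these ideas into a direct proof. Each fact we need from these works takes a few lines in the present setting, and we prove it.

\section{Notation, models, and assumptions}

\subsection{Notation}

The setting is that of \citet{YPC}. A subject has failure time $T$, a cadlag covariate process $L_t$ and a cadlag treatment indicator $A_t$. Treatment starts at time zero and, once stopped, is not resumed. Write $V$ for the earlier of discontinuation and failure. Set $\Gamma=1$ if discontinuation comes first and $\Gamma=0$ otherwise. Put $H_t=(L_t,A_{t-})$, and let $\Hb_t$ be the record of this process up to time $t$, including the failure time if failure has occurred. The data are $F=(T,\Hb_T)$, with true distribution $P$. Expectations under $P$ and under another distribution $Q$ are written $E$ and $E_Q$.

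\subsection{Structural failure time model}

Let $U$ be the failure time that the subject would have had without treatment. For a known function $g$ and an unknown $\psi^*\in\mathbb{R}^p$, the model states that, conditionally on $\Hb_t$ for each $t$,
\begin{equation}\label{eq:model}
U\sim U(\psi^*)=\int_0^T\exp[\{\psi_1^*+\psi_2^{*\mathrm{T}}g(L_u)\}A_u]\de u,
\end{equation}
where $\sim$ denotes equality in distribution.

\subsection{No unmeasured confounding}

We call a process $a_u=a_u(\Hb_u)$ \emph{observable} if it is predictable for the filtration $\sigma(\Hb_u)$. The word \emph{process} alone means a process $h_u=h_u\{U(\psi^*),\Hb_u\}$ that is predictable for the larger filtration $\sigma\{U(\psi^*),\Hb_u\}$. Each class consists of the measurable functions for a $\sigma$-field on the pairs $(u,F)$, and each is closed under indefinite integration in $u$.

\begin{assumption}[No unmeasured confounding]\label{as:nuc}
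The hazard of discontinuation given $U$ and the history is an observable process $\lambda_u=\lambda_V(u\mid\Hb_u)\ge0$. That is, for every nonnegative predictable $h_u(U,\Hb_u)$,
\begin{equation}\label{eq:nuc}
E\{\Gamma h_V(U,\Hb_V)\}=E\int_0^V h_u(U,\Hb_u)\lambda_u\de u .
\end{equation}
\end{assumption}

Let $\cM$ be the set of distributions of $F$ allowed by Model (\ref{eq:model}) and Assumption \ref{as:nuc} when the parameter equals $\psi^*$. In \S\ref{sec:haz} we check that $Q\in\cM$ if and only if, for some observable $\lambda^Q\ge0$,
\begin{equation}\label{eq:haz}
E_Q(\Gamma h_V)=E_Q\int_0^V h_u\lambda^Q_u\de u\qquad\text{for every process }h\ge0 .
\end{equation}
By monotone convergence, it is enough to verify (\ref{eq:haz}) for bounded $h$. We write $\lambda=\lambda^P$. For $Q=P$, identity (\ref{eq:haz}) says that $M_V(t)=\Gamma\one(V\le t)-\int_0^{t\wedge V}\lambda_u\de u$ is a martingale in the larger filtration.

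\begin{remark}
\citet{YPC} display Assumption \ref{as:nuc} with $(F,U)$ in the conditioning set. Since $F$ determines $V$, we read this as conditioning on $U$ and the past, as \citet{Y18} does explicitly. The martingale property (\ref{eq:haz}) is the form in which their proof uses the assumption, and they too leave the distribution otherwise unrestricted.
\end{remark}

\section{Semiparametric estimation}

A \emph{nuisance score} is the score $S$ at $\epsilon=0$ of a path $Q_\epsilon\in\cM$ that has $Q_0=P$ and is differentiable in quadratic mean. In terms of densities, $(q_\epsilon^{1/2}-q_0^{1/2})/\epsilon\to Sq_0^{1/2}/2$ in $L^2$. Multiplying by $q_\epsilon^{1/2}+q_0^{1/2}$ and using the Cauchy--Schwarz inequality gives $(q_\epsilon-q_0)/\epsilon\to Sq_0$ in $L^1$. Thus, with $E_\epsilon=E_{Q_\epsilon}$,
\begin{equation}\label{eq:score}
\sup_{|f|\le1}\bigl|E_\epsilon f-Ef-\epsilon E(fS)\bigr|=o(\epsilon).
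\end{equation}
If $S$ is bounded with mean zero, expanding the square root shows that the path $\mathrm{d}Q_\epsilon=(1+\epsilon S)\de P$ has score $S$. The space $\Lambda^\perp$ consists of the mean-zero, square-integrable, $p$-dimensional functions of $F$ that are uncorrelated with every nuisance score \citep{BKRW}.

Let $m_Qh$ denote the process $E_Q(h_u\mid\Hb_u,V\ge u)$, and put $m=m_P$. Formally, $m_Qh$ is the conditional expectation of $h$ given the observable $\sigma$-field, under the $\sigma$-finite measure $\one(u\le V)\de u\de Q$. It therefore satisfies
\begin{equation}\label{eq:cond}
E_Q\int_0^V(h-m_Qh)_u\,a_u\de u=0
\end{equation}
for every observable $a$ with $E_Q\int_0^V|h_ua_u|\de u<\infty$.

\begin{theorem}[\citealp{YPC}]\label{thm:main}
Under Model (\ref{eq:model}) and Assumption \ref{as:nuc},
\[
\Lambda^\perp=\left\{\int_0^\infty\Bigl(h_u\{U(\psi^*),\Hb_u\}-E\bigl[h_u\{U(\psi^*),\Hb_u\}\mid\Hb_u,V\ge u\bigr]\Bigr)\de M_V(u)\right\},
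\]
where $h$ ranges over the $p$-dimensional processes with $E\int_0^V|h_u|^2\lambda_u\de u<\infty$.
\end{theorem}

The moment condition on $h$ is implicit in the original Hilbert space statement. The proof is in \S\ref{sec:lem}--\S\ref{sec:main} of the supplementary material, which follows the references.

The estimating functions of \citet{YPC} take $h_u=c_uU(\psi^*)$ with $c$ observable. With observable working models $\widetilde m$ for $mU(\psi^*)$ and $\widetilde\lambda\ge0$ for $\lambda$, their value at $\psi^*$ is
\[
G=\Gamma c_V\{U(\psi^*)-\widetilde m_V\}-\int_0^Vc_u\{U(\psi^*)-\widetilde m_u\}\widetilde\lambda_u\de u .
\]
For completeness we include the other two theorems of their main text. The short proofs of these are essentially theirs.

\begin{theorem}[Double robustness; \citealp{YPC}]\label{thm:dr}
Suppose that Model (\ref{eq:model}) and Assumption \ref{as:nuc} hold, and that $E\int_0^V|c_u\{U(\psi^*)-\widetilde m_u\}|(\lambda_u+\widetilde\lambda_u)\de u<\infty$. If $\widetilde\lambda=\lambda$ or $\widetilde m=mU(\psi^*)$, then $E(G)=0$.
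\end{theorem}

\section{Censoring}

Suppose now that follow-up may end at a censoring time $C$. Let $\Delta=\one(T\le C)$, so that $F$ is seen when $\Delta=1$.

\begin{assumption}[Ignorable censoring]\label{as:cens}
Given $F$, the hazard of censoring at a time $t<T$ is a function $\lambda_C(t\mid\Hb_t)$ of the history. That is, for $t\le T$,
\[
P(C\ge t\mid F)=K_C(t\mid\Hb_t)=\exp\Bigl\{-\int_0^t\lambda_C(u\mid\Hb_u)\de u\Bigr\}.
\]
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
Almost surely, $K_C(T\mid\Hb_T)>0$.
\end{assumption}

\begin{theorem}[\citealp{YPC}]\label{thm:ipcw}
Under Assumptions \ref{as:cens} and \ref{as:pos}, Theorem \ref{thm:dr} remains true with $G$ replaced by $\Delta G/K_C(T\mid\Hb_T)$.
\end{theorem}

\section{Discussion}

The proof of Theorem \ref{thm:main} uses only (\ref{eq:score}) about a general path, and the paths that it constructs are linear with bounded scores. The result is therefore the same for any notion of regular submodel between these two. The constructed paths also have the same null sets as $P$. Almost-sure restrictions, such as covariates being constant between visits, can thus be added to the model without changing $\Lambda^\perp$.

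The formula for $U(\psi^*)$ plays no role once (\ref{eq:haz}) is known. That identity is a hypothesis of conditional local independence, of the kind that \citet{CPH} test by means of residual stochastic integrals, and the proof applies to any such hypothesis about a single event time. We do use the fact that treatment changes only once. We have not considered the recurrent treatment changes of \citet{WLY}, nor revisited identification, the choice of $c$, or the large-sample theory with estimated nuisance models.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{Supplementary Material}

\section{A lemma}\label{sec:lem}

For processes $a$ and $h$, put
\[
I(h)=\int_0^\infty h_u\de M_V(u)=\Gamma h_V-\int_0^Vh_u\lambda_u\de u,
\qquad
\ip{a}{h}=E\int_0^Va_uh_u\lambda_u\de u .
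\]
Let $\cL$ be the Hilbert space of processes with $\|h\|^2=\ip{h}{h}<\infty$. It is the $L^2$ space of a measure of total mass $E(\Gamma)\le1$. By (\ref{eq:haz}), every $h\in\cL$ satisfies
\begin{equation}\label{eq:mean}
E\,I(h)=0,\qquad E|I(h)|\le2\ip{|h|}{1}\le2\|h\| .
\end{equation}
Jensen's inequality gives $\|mh\|\le\|h\|$. By (\ref{eq:cond}) with $a\lambda$ in place of $a$, the map $m$ is the orthogonal projection of $\cL$ onto its observable elements.

Let $R_u=\int_0^u\lambda_s\de s$. Call $h$ \emph{truncated} if $|h_u|\le K\one(R_u\le K)$ for some constant $K$. In that case $\int_0^\infty|h_u|\lambda_u\de u\le K^2$, so $|I(h)|\le K+K^2$. Since $R$ is observable, $m_Qh$ has a version that is truncated with the same $K$. Since $E(R_V)=E(\Gamma)\le1$, we have $R_V<\infty$ almost surely, and hence $h\one(|h|\le K,R\le K)\to h$ in $\cL$ as $K\to\infty$, for every $h\in\cL$. Thus truncated processes are dense in $\cL$, and truncated observable processes are dense among its observable elements.

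\begin{lemma}\label{lem}
Let $a$ be truncated, let $B_u=\int_0^ua_s\lambda_s\de s$, and let $h$ be a bounded process. Then
\begin{equation}\label{eq:two}
E\{I(a)\,\Gamma h_V\}=\ip{a-B}{h},\qquad
E\Bigl\{I(a)\int_0^Vh_u\lambda_u\de u\Bigr\}=-\ip{B}{h}.
\end{equation}
Moreover, $I$ is an isometry from $\cL$ onto a closed subspace $I(\cL)$ of $L^2(P)$.
\end{lemma}

\begin{proof}
When $\Gamma=1$ we have $I(a)=a_V-B_V$, so the first identity is (\ref{eq:haz}) applied to the bounded process $(a-B)h$. For the second, let $J_u=\int_0^uh_s\lambda_s\de s$. The product rule for $B_VJ_V$ gives
\[
I(a)J_V=I(aJ)-\int_0^VB_uh_u\lambda_u\de u .
\]
The process $aJ$ is bounded, because $|J|\le R\sup|h|$ and $a$ is truncated. Hence $E\,I(aJ)=0$, and the second identity follows.

Subtracting the two identities with $h=a$ gives $E\{I(a)^2\}=\|a\|^2$. If truncated $a_n$ converge to $h\in\cL$, then $I(a_n)$ is Cauchy in $L^2(P)$, and its limit is $I(h)$ by (\ref{eq:mean}). So $I$ is an isometry on $\cL$, and its range is closed because $\cL$ is complete.
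\end{proof}

\section{Proof of (\ref{eq:haz})}\label{sec:haz}

Suppose that $h_u=0$ for $u>t$. Then the two random variables whose means are equated in (\ref{eq:nuc}) are functions of $(U,\Hb_{t+1})$. By (\ref{eq:model}), replacing $U$ by $U(\psi^*)$ changes neither mean. Letting $t\to\infty$ gives (\ref{eq:haz}) by monotone convergence. Conversely, if $Q$ satisfies (\ref{eq:haz}), then the choice $U=U(\psi^*)$ satisfies both (\ref{eq:model}) and (\ref{eq:nuc}) under $Q$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Both sets in the theorem are defined coordinate by coordinate, so we may work with scalar functions. The claim is that $\Lambda^\perp=\{I(h-mh):h\in\cL\}$.

\medskip\noindent\textbf{Step 1. Each $I(h-mh)$ lies in $\Lambda^\perp$.}
Let $Q_\epsilon$ be a path in $\cM$ with score $S$ and hazards $\lambda^\epsilon$. By density and the continuity of $I$ and $m$, it suffices to prove that $E\{I(h)S\}=0$ when $h$ is truncated and $mh=0$. Put $d^\epsilon=m_{Q_\epsilon}h$, which is truncated with the same constant as $h$.

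The variables $I(h-d^\epsilon)$ are uniformly bounded. They have mean zero under $P$ by (\ref{eq:mean}). They also have mean zero under $Q_\epsilon$, since (\ref{eq:haz}) and (\ref{eq:cond}) give
\[
E_\epsilon I(h-d^\epsilon)=E_\epsilon\int_0^V(h_u-d^\epsilon_u)(\lambda^\epsilon_u-\lambda_u)\de u=0 .
\]
These two facts express double robustness: the hazard is correct under $P$, and the regression is correct under $Q_\epsilon$. By (\ref{eq:score}), $E\{I(h-d^\epsilon)S\}\to0$.

The variables $\int_0^Vd^\epsilon_u(d^\epsilon_u-h_u)\lambda_u\de u$ are also uniformly bounded. By (\ref{eq:cond}), they have mean zero under $Q_\epsilon$ and mean $\|d^\epsilon\|^2$ under $P$. So (\ref{eq:score}) gives $\|d^\epsilon\|\to0$. Hence $I(d^\epsilon)\to0$ in $L^2(P)$, and $E\{I(h)S\}=0$.

\medskip\noindent\textbf{Step 2. Each $\Phi\in\Lambda^\perp$ equals $I(b)$ for some $b\in\cL$.}
Fix $K$. Projecting twice onto $I(\cL)$, write
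\[
\Phi=I(b)+W,\qquad W\one(|W|\le K,\ R_V\le K)=I(a)+S,
\]
with $W$ and $S$ orthogonal to $I(\cL)$. We first show that $S$ is bounded. For $h\in\cL$, the integrals $I(h)$ and $I\{h\one(R\le K)\}$ agree on the event $R_V\le K$. The isometry and (\ref{eq:mean}) therefore give
\[
\ip{a}{h}=E\bigl\{W\one(|W|\le K,\ R_V\le K)\,I(h)\bigr\}\le2K\ip{|h|}{\one(R\le K)} .
\]
Take $h=\operatorname{sign}(a)$ where $|a|>2K\one(R\le K)$, and $h=0$ elsewhere. The inequality shows that this set is null. Thus $a$ has a truncated version, and $I(a)$ and $S$ are bounded.

For small $\epsilon$ we may now define $\mathrm{d}Q_\epsilon=\{1+\epsilon(S-ES)\}\de P$. Both $S$ and the constants are orthogonal to $I(\cL)$, so $E_\epsilon I(h)=0$ for all bounded $h$. This is (\ref{eq:haz}) with the hazard $\lambda$ unchanged. Hence $S-ES$ is a nuisance score. Since $E\Phi=0$,
\[
0=E(\Phi S)=E(WS)=E\bigl\{W^2\one(|W|\le K,\ R_V\le K)\bigr\}.
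\]
Letting $K\to\infty$ gives $W=0$.

\medskip\noindent\textbf{Step 3. This $b$ satisfies $mb=0$.}
Let $a$ now be any truncated observable process, and define $B$ as in Lemma \ref{lem}. For small $\epsilon$, put
\[
\mathrm{d}Q_\epsilon=\{1+\epsilon I(a)\}\de P,\qquad r=\frac{1+\epsilon a-\epsilon B}{1-\epsilon B}.
\]
The process $r$ is bounded, positive and observable. For bounded $h$, (\ref{eq:haz}) and (\ref{eq:two}) give
\[
E_\epsilon(\Gamma h_V)=\ip{1+\epsilon a-\epsilon B}{h}=\ip{1-\epsilon B}{rh}=E_\epsilon\int_0^Vh_ur_u\lambda_u\de u .
\]
So $Q_\epsilon\in\cM$, with hazard $r\lambda$, and $I(a)$ is a nuisance score. It follows that $\ip{b}{a}=E\{\Phi I(a)\}=0$. By density, $b$ is orthogonal to every observable element of $\cL$. Therefore $mb=0$ and $\Phi=I(b-mb)$. \qed

\section{Proof of Theorem \ref{thm:dr}}

Apply (\ref{eq:haz}) to the first term of $G$, and then apply (\ref{eq:cond}) with $h=U(\psi^*)-\widetilde m$ and $a=c(\lambda-\widetilde\lambda)$. The integrability condition justifies both steps, and the result is
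\[
E(G)=E\int_0^Vc_u\bigl[E\{U(\psi^*)\mid\Hb_u,V\ge u\}-\widetilde m_u\bigr](\lambda_u-\widetilde\lambda_u)\de u .
\]
The integrand vanishes if either working model is correct. \qed

\section{Proof of Theorem \ref{thm:ipcw}}

Assumptions \ref{as:cens} and \ref{as:pos} give $E(\Delta\mid F)=K_C(T\mid\Hb_T)>0$. Since $G$ is an integrable function of $F$, conditioning on $F$ shows that $E\{\Delta G/K_C(T\mid\Hb_T)\}=E(G)$. \qed

\end{document}
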